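# The Cost of Adaptivity in Language Learning with Characteristic Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many membership queries are needed to learn a reduced backwards-deterministic parenthesis grammar from characteristic examples in $r$ rounds. Suppose the examples have total length at most $n$, and the grammar has at most $N$ nonterminals and $\sigma$ terminals, where $N\le n$ is large and $2\le\sigma\le n$. We prove that the logarithm of the optimal worst-case number of queries is $\Theta(\min\{N\log n,\ n\log\sigma\})$ for $r=1$, and $\Theta(\log n+\frac Nr\log\frac{2n}N)$ for $r\ge2$. For $n=\lfloor N^\alpha\rfloor$ with fixed $\alpha>1$ and $r=o(N)$, we also find the leading constant. The lower bounds hold for randomized learners given a single characteristic example. In particular, Sakamoto's one-round procedure is incorrect, and any replacement with polynomially many queries needs $\Omega(n/\log n)$ rounds. A deterministic polynomial-time algorithm attains this bound.

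## 1 Introduction

A learner that asks only membership queries needs exponentially many of them to identify a finite automaton. Angluin [Ang81] showed that polynomially many suffice if it also receives positive examples that use every live transition. Sakamoto [Sak95] studied the corresponding model for the parenthesis grammars of McNaughton [McN67]. He called a string a *characteristic example* of a grammar if its derivation uses all the rules. Later, Besombes and Marion [BM04] gave a polynomial-time learner for regular tree languages in this setting; see also the survey [Kas12].

Sakamoto's procedure differs from these learners in one important respect. It asks quadratically many queries, each obtained by substituting one subtree of the examples for another, and no query depends on an earlier answer. It therefore works in one round. The other learners refine a partition of the states repeatedly, and may use a number of rounds linear in the number of states. We shall see that Sakamoto's correctness lemma fails. This raises the question of how much of the procedure's parallelism can be saved.

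The closest earlier result is due to Balcázar, Díaz, Gavaldà and Watanabe [BDGW94]. They proved that learning an $N$-state deterministic automaton over a fixed alphabet, with membership and equivalence queries and polynomially many processors, takes parallel time $\Theta(N/\log N)$. For words over a fixed alphabet, one round can try every continuation of logarithmic length. For trees, each step of a continuation carries sibling subtrees, whose equivalence is itself unknown. Exhaustive look-ahead then costs a factor of order $n$ per step, where $n$ is the length of the examples. With polynomially many queries, it saves only a constant factor in rounds.

In this paper, we determine the trade-off between queries and rounds for reduced backwards-deterministic parenthesis grammars. Let $Q_r$ be the optimal worst-case number of queries in $r$ rounds, for at most $N$ nonterminals and $\sigma$ terminals. For sufficiently large $N\le n$ and $2\le\sigma\le n$, Theorem 1 gives

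$$\log Q_1=\Theta(\min\{N\log n,\ n\log\sigma\}),\qquad 
\log Q_r=\Theta\Big(\log n+\frac Nr\log\frac{2n}N\Big)\quad(r\ge2).$$

Thus the alphabet affects the order of the exponent only when there is one round. With polynomially many queries, the optimal number of rounds is $\Theta(n/\log n)$ when $N$ is unrestricted. It is $\Theta(N)$ when $n\ge N^{1+\varepsilon}$ for fixed $\varepsilon>0$, even over two terminals.

For $n=\lfloor N^\alpha\rfloor$ with fixed $\alpha>1$ and $r=o(N)$, Theorem 2 gives the sharper formula

$$\log Q_r=(1+o(1))\,\frac{\alpha(\alpha-1)}{\alpha r-1}\,N\log N .$$

Finally, Theorem 3 treats alphabets that may grow with $n$. There Sakamoto's quadratic number of queries is optimal and attainable, but attaining it takes $\Theta(n)$ rounds.

Our lower bounds develop the combination locks of Moore [Moo56] and Angluin [Ang81]. Forcing the learner to proceed piece by piece is in the spirit of [BDGW94]. Our algorithm uses Moore's partition refinement and the hitting sets of Linial, Luby, Saks and Zuckerman [LLSZ97]. Its new ingredient is a way of guessing a separating context from the examples at an amortized cost of about $\log(n/N)$ bits per step, in place of $\log n$.

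Section 2 fixes the model, and Section 3 constructs the hard examples. Section 4 describes the algorithm. Section 5 analyzes it and proves the three theorems.

## 2 Preliminaries

Logarithms have base 2, and $[d]=\{1,\dots,d\}$. Let $\Sigma$ be an alphabet of $\sigma$ terminals, not including the parentheses. We consider grammars $G=(V,\Sigma,P,S)$ whose rules have the form $A\to(w)$ with $w\in(V\cup\Sigma)^*$. Such a grammar is *backwards-deterministic* if different rules have different right sides.

A *term* is a string $(w)$ in which $w$ is a concatenation of terminals and terms. In a backwards-deterministic grammar, at most one nonterminal derives a given term $t$. We call it the *value* of $t$; if there is none, the value is $\bot$.

A *context* $C$ is a term with one occurrence of a subterm replaced by a blank $\bullet$, and $C[t]$ is the result of filling the blank with $t$. For contexts $C$ and $D$ we abbreviate $C[D]$ to $CD$. The value of $C[t]$ depends only on $C$ and the value $A$ of $t$. We denote it by $C\cdot A$, with $C\cdot\bot=\bot$. The context $C$ *separates* $A$ and $B$ if exactly one of $C\cdot A$ and $C\cdot B$ equals $S$.

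The grammar is *reduced* if any two distinct elements of $V\cup\{\bot\}$ are separated by some context. This agrees with the definition in [Sak95], since a nonterminal occurring in a context can be replaced by a term that it derives. As in that paper, every *parenthesis grammar* below is reduced and backwards-deterministic.

A *sample* of $G$ is a finite set $W\subseteq L(G)$ whose derivations together use all the rules. A *characteristic example* is a string that forms a sample by itself. Sakamoto's oracle supplies characteristic examples of subgrammars that together cover $G$, so it supplies a sample.

An *$r$-round learner* receives a sample and submits at most $r$ lists of membership queries. It sees the answers to each list before choosing the next, and finally outputs a grammar for $L(G)$. Let $Q_r(n,N,\sigma)$ be the least worst-case total number of queries of a deterministic $r$-round learner. The worst case is over all targets with $|V|\le N$ and all samples of total length at most $n$. The learner may know $n,N,\sigma$ and $r$.

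In the lower bounds, we also allow randomized learners that always respect the query bound and succeed on each target with probability at least $1/2$.

## 3 Hard Characteristic Examples

### 3.1 Example and proposition

Lemma 4 of [Sak95] asserts that two nodes of a derivation tree have the same label whenever each of their subtrees can replace the other without leaving the language.

**Example 1** Consider the rules
$$S\to(XXA),\quad X\to(A),\quad X\to(B),\quad A\to(a),\quad B\to(b).$$
They form a parenthesis grammar with characteristic example $(((a))((b))(a))$. The first $(a)$ can replace $(b)$, and conversely. Yet the context $(((a))((a))\bullet)$ separates $A$ and $B$. Hence the lemma is false.

To show that no other short list of queries works, we use automata. A *tour* of an automaton is an accepted word whose run uses every transition.

**Proposition 1** Consider a partial deterministic automaton with $\gamma\ge2$ letters and one accepting state. Suppose that its states are reachable and accept distinct nonempty languages. Then an encoding of its language is generated by a parenthesis grammar with one nonterminal per state. The encoding depends only on the alphabets. It maps a tour of length $m$ to a characteristic example of length $3+m(2+\lceil\log_\sigma\gamma\rceil)$.

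*Proof.* Give the letters $a$ distinct codes $\bar a\in\Sigma^*$ of length $\lceil\log_\sigma\gamma\rceil$, and fix a terminal $\tau$. Take the rule $q_0\to(\tau)$ for the initial state, and the rule $q'\to(q\,\bar a)$ for each transition $q\xrightarrow{a}q'$. The accepting state is the start symbol. Encode $a_1\cdots a_m$ as $(\cdots((\tau)\bar a_1)\cdots\bar a_m)$.

Derivations correspond to accepting runs. Determinism makes the grammar backwards-deterministic, and the assumptions on the states make it reduced. □

A string that encodes no word is always rejected. It therefore suffices to prove lower bounds for families of automata with a common tour.

### 3.2 Ladders

A *suffix test* on an unknown $x\in[d]^k$ asks whether a given word is a suffix of $x$.

**Lemma 1** A list of $q$ suffix tests has at most $q+1$ possible answer vectors. With $Q$ tests in $r$ rounds, a uniformly random $x\in[d]^k$ is identified with probability at most $(Q+1)^r/d^k$. If $k=1$, the probability is at most $(Q+1)/d$.

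*Proof.* The longest tested word that is a suffix of $x$, or the absence of one, determines all the answers. For fixed random choices of the learner, there are thus at most $(Q+1)^r$ outputs.

For $k=1$, consider the run in which every letter tested is rejected. It tests at most $Q$ letters, and all other values of $x$ produce this same run. □

**Definition 1** Let $d\ge2$ and $x\in[d]^k$. The *ladder* of $x$ has states $(i,f)$, with level $0\le i\le k$ and flag $f\in\{0,1\}$. It starts at $(0,0)$ and accepts at $(k,1)$. From $(i,f)$:

- the letter $\uparrow$ leads to $(i,1)$;
- if $i>0$, the letter $\leftarrow$ leads to $(i-1,0)$;
- if $i<k$, a letter $a\in[d]$ leads to $(i+1,1)$ when $f=1$ and $a=x_{i+1}$, and to $(i+1,0)$ otherwise.

**Lemma 2** Let $N\le n$ be sufficiently large and let $\sigma\ge2$. Every $r$-round learner with $Q$ queries satisfies $\log Q=\Omega(\log n+\frac Nr\log\frac{2n}N)$.

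*Proof.* The word $1^{k-i}{\uparrow}$ is accepted exactly from level $i$, and $x_{i+1}\cdots x_k$ distinguishes the two flags at that level. All states are reachable, so Proposition 1 applies. Different $x$ give different languages.

Let $T$ be the concatenation of the words $a\,{\leftarrow}\,{\uparrow}\,{\uparrow}\,a\,{\leftarrow}$ over $a\in[d]$. Then $(T1)^k{\uparrow}{\uparrow}$ is a tour for every $x$. Its length is at most $8kd$. Since $\lceil\log(d+2)\rceil\le d$, the common characteristic example has length at most $17kd^2$.

Whether a word can be read, and its final level, do not depend on $x$. A readable word ending at level $k$ is accepted exactly when it has the form $w{\uparrow}y$ with $y$ a suffix of $x$. Thus every query has a fixed answer or is a suffix test.

Take $k=\lfloor N/68\rfloor$ and $d=\lfloor2\sqrt{n/N}\rfloor$. Then $2k+2\le N$, $17kd^2\le n$ and $d^3\ge2n/N$. Lemma 1 gives $(Q+1)^r\ge d^k/2$. Taking instead $k=1$ and $d=\lfloor\sqrt{n/17}\rfloor$ gives $Q+1\ge d/2$. The two bounds imply the claim. □

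### 3.3 Locks

A ladder reveals the order of its levels and spends two states on each. The next construction hides the order and needs little more than one state per secret letter.

**Definition 2** Take $k$ *cells*, partitioned into colors, and give each cell $s$ a set $\Gamma_s$ of $d$ *lock letters*. In a *tagged lock*, these sets are disjoint. In a *plain lock*, they are all equal and there is only one color. The *secret* consists of an ordering $s_1,\dots,s_k$ of the cells and letters $x_i\in\Gamma_{s_i}$.

The states are the cells, one *ground state* of each color, an accepting state $s_{k+1}$ of the first color, and an initial state called the *hub*. The transitions are as follows.

- For each state $q$ other than the hub, a letter $c_q$ leads from the hub to $q$, and the letter $\rho$ leads from $q$ to the hub.
- A letter of $\Gamma_{s_i}$ can be read in every state of the color of $s_i$. It leads to the ground state of the color of $s_{i+1}$. The only exceptions are the transitions $s_i\xrightarrow{x_i}s_{i+1}$.

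The only word of lock letters accepted from $s_i$ is $x_i\cdots x_k$. No such word is accepted from the hub or a ground state, and these states are distinguished by the letters they can read. Every state is reachable and can reach $s_{k+1}$. Hence Proposition 1 applies, and the language determines the secret.

To form a tour, concatenate the words $c_q\rho$ and $c_qa\rho$ for all states $q$ other than the hub and all lock letters $a$ readable in $q$. Then append $c_{s_{k+1}}$. This tour does not depend on the secret. With $\lceil k/g\rceil$ colors of at most $g$ cells each, there are $k+\lceil k/g\rceil+2$ states, and the example has length

$$O\big(kgd\,\lceil\log_\sigma(kd)\rceil\big).\tag{1}$$

Whether a word can be read depends only on the ordering. In a plain lock it does not depend on the secret at all. A readable word is accepted exactly when it ends in $c_{s_i}x_i\cdots x_k$ for some $i\in[k+1]$.

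**Lemma 3** An $r$-round learner with $Q$ queries for tagged locks with $k\ge3$ and $d\ge2$ satisfies
$$k-3\le\log(Q+1)\left(\frac1{\log(kd/3)}+\frac{r-1}{\log d}\right).$$

*Proof.* Choose the secret uniformly. Numbering each $\Gamma_s$ identifies $x$ with a uniform element of $[d]^k$ that is independent of the ordering. For a fixed ordering, each query has a fixed answer or is a suffix test of a nonempty word.

Put $h=\lceil\log(Q+1)/\log(kd/3)\rceil$. If $h>k$, the claim is immediate, so assume $h\le k$.

There are at most $d^h-1$ distinct tests of length less than $h$. A query can be a test of length at least $h$ only if its last $h$ letters belong, in order, to $\Gamma_{s_{k-h+1}},\dots,\Gamma_{s_k}$. First-round queries are independent of the ordering. For each of them, this event therefore has probability at most
$$(k-h)!/k!\le(k!)^{-h/k}\le(3/k)^h.$$

Fix the ordering and the learner's random choices, and count the first-round answer vectors as $x$ varies. By Lemma 1, the expectation of this count is at most $d^h+Q(3/k)^h\le2d^h$. Each later round multiplies the count by at most $Q+1$. Therefore
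$$\tfrac12\le2d^{h-k}(Q+1)^{r-1}.$$
This gives $k\le h+2+(r-1)\log(Q+1)/\log d$, which implies the claim. □

**Lemma 4** An $r$-round learner with $Q$ queries for plain locks with $d=6$ satisfies $Q+1\ge\frac{k^2}6\,2^{k/(2r+2)}$.

*Proof.* Each query whose answer is not fixed has a *depth* $j\in[k]$. It guesses both the cell $s_{k-j+1}$, which we call the cell at depth $j$, and the last $j$ letters of $x$.

Fix random choices for which the learner succeeds on at least half of the $k!\,6^k$ secrets. Add a final round with one query of depth $k$ that checks its output. There are now at most $R=r+1$ rounds.

Consider a successful run. In each round that increases the greatest depth of a correct guess, mark one correct query attaining the new depth. This gives $t\le R$ marks, the last at depth $k$. Record the positions of the marks among the at most $Q+1$ queries. Also record the cells at the $k-t$ unmarked depths, in order of depth.

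This record determines the secret. Indeed, we can simulate the learner round by round. A marked query and the recorded cells reveal the secret up to the new greatest depth. They determine all answers up to that depth, and all deeper guesses in the round are wrong. In a round without a mark, the same holds for the previous greatest depth.

Since $k!\ge2(k/3)^k$, counting records gives
$$(2k)^k\le\tfrac12k!\,6^k\le\sum_{t\le R}\binom{Q+1}tk^{k-t}.$$
With $z=(Q+1)/k$, we obtain $2^k\le\sum_{t\le R}z^t/t!$. In particular, $z\ge k\ln2>k/2$, which proves the claim when $R>k/2$.

If $R\le k/2$, then $z\ge R$, and the sum is at most $(z/R)^R\exp(R)\le(3z/R)^R$. Hence $z\ge(R/3)2^{k/R}\ge(k/6)2^{k/(2R)}$. □

## 4 Learning Algorithm

The learner has to decide which subterms of the sample have equal values. It can then read all the rules from the sample. Our algorithm first tries all short compositions of sample contexts. It uses the answers to predict which steps can follow one another, and then searches for long separating contexts along these predictions.

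### 4.1 Contexts and blocks

A *node* is an occurrence of a term in the sample. Let $U$ be the list of nodes. Then $|V|\le|U|\le n/2$. For a node $u$, let $t_u$ be its term, $\operatorname{val}(u)$ its value, and $C_u$ its context in the example containing it.

A *step* is a context whose blank is a child of the root. Its *pattern* is obtained by replacing the terms that are siblings of the blank by their values. Steps with equal patterns act identically on values. For a non-root node $u$, the *sample step* $e_u$ is the context of $u$ within its parent.

**Definition 3** For a set $\mathcal C$ of contexts, $\Pi(\mathcal C)$ is the partition of $V\cup\{\bot\}$ in which two elements are equivalent if no member of $\mathcal C$ separates them. Put $\mathcal C_0=\{C_u:u\in U\}$ and $\Pi_0=\Pi(\mathcal C_0)$.

Every nonterminal is the value of some node $u$, and $C_u$ separates it from $\bot$. Thus $\{\bot\}$ is a class of $\Pi_0$. We call the other classes *blocks*. For a block $K$, let $U_K$ list the nodes with values in $K$, and put $m_K=|K|$ and $n_K=|U_K|$.

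To *probe* a context $C$ is to query $C[t_v]$ and $C[e_u[t_v]]$ for all nodes $v$ and all sample steps $e_u$. This takes at most $n^2$ queries. After probing a set $\mathcal C\supseteq\mathcal C_0$, the learner knows the $\Pi(\mathcal C)$-classes of the values of all these terms. It can therefore compute

$$\delta(v,u)=\text{the first node whose value is }\Pi(\mathcal C)\text{-equivalent to }e_u\cdot\operatorname{val}(v).$$

This is undefined exactly when $e_u\cdot\operatorname{val}(v)=\bot$.

### 4.2 Procedure $\mathcal R$

For a nonempty list $Y$, indexed from 0, let $Y\langle z\rangle$ be its entry at position $z\bmod|Y|$. Fix an integer $1\le h\le N$.

**Definition 4** The *walk* of $(y_1,z_1,\dots,y_N,z_N)\in[n]^{2N}$ is the sequence $u_1,u_2,\dots$ obtained by doing the following for $i=1,\dots,N$.

1. If $h$ divides $i-1$, set $v:=U\langle y_i\rangle$.
2. Set $u_i:=U_K\langle z_i\rangle$, where $K$ is the block of $\operatorname{val}(v)$.
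3. If $u_i$ is a root or $\delta(v,u_i)$ is undefined, discard $u_i$ and stop. Otherwise set $v:=\delta(v,u_i)$.

A *rectangle* in $[n]^{2N}$ is a product of subsets of $[n]$. Its *volume* is the fraction of all points that it contains. Given integers $r_1,r_2\ge1$, put

$$p=\lceil h/r_1\rceil,\qquad F=(N-h)\log\frac nN+N+\frac{N\log n}h,\qquad b=\lceil F/r_2\rceil .$$

Let $H\subseteq[n]^{2N}$ meet every rectangle of volume at least $2^{-b}n^{-3}$.

The operation Refine$(\mathcal D)$ probes all contexts of $\mathcal D$ in one round. It then scans $\mathcal D$ and adds to $\mathcal C$ each context that increases the current number of classes. The resulting partition is $\Pi(\mathcal C\cup\mathcal D)$, and we always have $|\mathcal C|\le|U|+|V|\le n$.

> **Procedure** $\mathcal R$
>
> **Input:** a sample, and the parameters $n,N,h,r_1,r_2$
>
> **Output:** a parenthesis grammar
>
> 1. Set $\mathcal C:=\mathcal C_0$.
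> 2. *First loop.* Repeat $r_1$ times: apply Refine to all contexts $Ce_{u_1}\cdots e_{u_i}$, where $C\in\mathcal C$, $0\le i\le p$, and $u_1,\dots,u_i$ are non-root nodes.
> 3. *Second loop.* Repeat $r_2$ times: apply Refine to all contexts $Ce_{u_j}e_{u_{j-1}}\cdots e_{u_i}$, where $C\in\mathcal C$, $u_1,\dots,u_q$ is the walk of a point of $H$, and $1\le i\le j\le q$.
> 4. Label each node by its class in $\Pi(\mathcal C)$. Output the rules occurring in the labeled sample, with the class of the roots as the start symbol.

Table 1: The procedure $\mathcal R$, which uses $r_1+r_2$ rounds

## 5 Correctness and Complexity

A partition is *discrete* if all its classes are singletons. If the final partition is discrete, the output is $G$ up to renaming.

**Lemma 5** Let $e$ be a step with $e\cdot A\ne\bot$ for some $A$ in a block $K$. Then for every $B\in K$ there is a non-root node $u$ of value $B$ such that $e_u$ has the pattern of $e$. In particular, at least $m_K$ nodes of $U_K$ have steps with this pattern.

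*Proof.* The pattern of $e$, with $A$ in the blank, is the right side of a rule. The sample uses this rule, so there is a suitable node $v$ for $A$. Since $C_v\cdot A=S$ and $B\in K$, we have $C_v\cdot B=S$. Hence $e\cdot B=e_v\cdot B\ne\bot$, and the first argument applies to $B$. □

Let $\Pi=\Pi(\mathcal C)$ with $\mathcal C\supseteq\mathcal C_0$, and put $\Pi^{(0)}=\Pi$. Two elements are equivalent in $\Pi^{(j+1)}$ if they are equivalent in $\Pi^{(j)}$ and so are their images under each sample step. Thus $\Pi^{(j)}$ is the partition induced by the contexts $Ce_{u_1}\cdots e_{u_i}$ with $C\in\mathcal C$ and $i\le j$.

A context separating two nonterminals is a composition of steps, none of which sends every value to $\bot$. By Lemma 5, these steps can be replaced by sample steps. Since $\bullet\in\mathcal C_0$, the partition $\Pi^{(j)}$ is discrete for large $j$. Once two consecutive partitions agree, all later ones agree. Hence

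$$\Pi^{(j+1)}\text{ has more classes than }\Pi^{(j)}\text{ unless }\Pi^{(j)}\text{ is discrete.}\tag{2}$$

**Definition 5** A *chain* for $\mathcal C$ consists of pairs $(A_j,B_j)$ for $0\le j\le k$, sample steps $f_1,\dots,f_k$, and a context $C\in\mathcal C$ separating $A_0$ and $B_0$. We require $k\ge1$ and, for each $j\ge1$, that

- $A_{j-1}=f_j\cdot A_j$ and $B_{j-1}=f_j\cdot B_j$;
- $A_j$ and $B_j$ are equivalent in $\Pi^{(j-1)}$.

For $j\ge1$, the elements $A_j$ and $B_j$ are distinct and $\Pi$-equivalent, so they lie in a common block $K_j$. At least one of $A_0,B_0$ is a nonterminal, and by Lemma 5 both are.

**Lemma 6** Any two distinct $\Pi$-equivalent nonterminals form the last pair of a chain. For any chain, adding the contexts $D_j=Cf_1\cdots f_j$ to $\mathcal C$ increases the number of classes inside each block $K$ by at least $|\{j:K_j=K\}|$. In particular, this number is less than $m_K$, and $k<N$.

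*Proof.* Let $k\ge1$ be least such that the given pair is inequivalent in $\Pi^{(k)}$. Some context $Cf_1\cdots f_k$ separates it. Its successive images form a chain: if $A_j,B_j$ were inequivalent in $\Pi^{(j-1)}$, the given pair would be inequivalent in $\Pi^{(k-1)}$.

Now add $D_1,\dots,D_k$ in order. The context $D_j$ separates $A_j$ and $B_j$. No member of $\mathcal C\cup\{D_1,\dots,D_{j-1}\}$ does so, since the pair is equivalent in $\Pi^{(j-1)}$. Thus $D_j$ splits a class inside $K_j$. □

Give each block the weight
$$w(K)=\log\frac{2n_K}{m_K}+\frac{\log n}h ,$$
so that $1\le w(K)\le2\log n$. The weight of a chain is $\sum_{j=1}^kw(K_j)$. The next two lemmas show that the weight measures both the cost of guessing a chain and the progress that it brings.

**Lemma 7** In a round of the second loop, consider any chain for the current $\mathcal C$ of weight at most $b+2\log n$. The procedure probes contexts that act as $D_1,\dots,D_k$.

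*Proof.* After the first loop, $\Pi(\mathcal C)$ refines $\Pi_0^{(h)}$. Define a rectangle by the following restrictions for $1\le i\le k$:

- if $h$ divides $i-1$, then $U\langle y_i\rangle$ has value $A_{k+1-i}$;
- $U_{K_{k+1-i}}\langle z_i\rangle$ is a non-root node whose step has the pattern of $f_{k+1-i}$.

There are at most $k/h+1$ restrictions of the first kind, and each retains at least a fraction $1/n$ of its coordinate. By Lemma 5, a restriction of the second kind with block $K$ retains at least a fraction $m_K\lfloor n/n_K\rfloor/n\ge m_K/(2n_K)$. The volume is therefore at least
$$n^{-1}\,2^{-\sum_jw(K_j)}\ge2^{-b}n^{-3}.$$
Hence the rectangle contains a point of $H$.

Consider the walk of this point. We claim that at line 2 of iteration $i\le k$, the value of $v$ is equivalent to $A_{k+1-i}$ in $\Pi_0^{(h-\ell)}$, where $\ell=(i-1)\bmod h$. For $\ell=0$ this is the first restriction.

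Suppose that the claim holds at iteration $i$. Then line 2 uses the block $K_{k+1-i}$, so $e_{u_i}$ acts as $f_{k+1-i}$. It follows that $e_{u_i}\cdot\operatorname{val}(v)$ is equivalent to $A_{k-i}\ne\bot$ in $\Pi_0^{(h-\ell-1)}$. Thus $\delta(v,u_i)$ is defined. Its value is equivalent to $A_{k-i}$ in the same partition, because $\Pi(\mathcal C)$ refines that partition. This proves the claim by induction.

The walk therefore has length at least $k$, and $Ce_{u_k}\cdots e_{u_{k+1-j}}$ acts as $D_j$. □

**Lemma 8** The procedure $\mathcal R$ outputs the target grammar.

*Proof.* Let $k_K$ be $m_K$ minus the current number of classes inside $K$. Define the nonnegative potential $\Phi=\sum_Kk_Kw(K)$.

Suppose that the partition is not discrete after the first loop. By (2), it has at least $h+1$ classes inside $V$. Thus $\kappa=\sum_Kk_K$ satisfies $1\le\kappa\le N-h$. We have $k_K\le m_K$ and $\sum_K2n_K\le n$. Concavity of the logarithm gives
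$$\sum_Kk_K\log\frac{2n_K}{m_K}\le\sum_{K:\,k_K>0}k_K\log\frac{2n_K}{k_K}\le\kappa\log\frac n\kappa\le(N-h)\log\frac nN+N,$$
where the last inequality uses $\kappa\log(N/\kappa)\le N$. Hence $\Phi\le F$ when the second loop starts.

Consider a round of that loop. If every chain has weight at most $b$, Lemmas 6 and 7 show that the partition becomes discrete. Otherwise, take a chain of weight greater than $b$ and its shortest initial part of weight greater than $b$. This part is a chain of weight at most $b+2\log n$. By the same lemmas, $\Phi$ decreases by more than $b$.

Since $r_2b\ge F$, the second case cannot occur in all $r_2$ rounds. □

We next count the queries. We use the following theorem of [LLSZ97]. Given $m,D$ and $0<\varepsilon<1$, one can deterministically construct a subset of $[m]^D$ meeting every rectangle of volume at least $\varepsilon$. Its size and the construction time are polynomial in $mD/\varepsilon$.

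**Lemma 9** Let $r_1,r_2\le n$ and $M=\max\{(h/r_1)\log n,\ F/r_2\}$. For a suitable $H$, the procedure asks at most $2^Mn^{O(1)}$ queries. With the set $H$ of [LLSZ97], it runs in deterministic time $2^{O(M)}n^{O(1)}$.

*Proof.* A round of the first loop has at most $n^{p+3}$ queries. A round of the second has at most $n^5|H|$.

A set of $2^{b+1}n^5$ independent uniform points misses a given rectangle of volume at least $2^{-b}n^{-3}$ with probability at most $\exp(-2n^2)$. There are at most $2^{2Nn}\le2^{2n^2}$ rectangles, so a suitable $H$ of this size exists. This proves the first claim.

Each round lengthens a context by at most $N$ sample steps, so all queries have polynomial length. The second claim follows from the cited theorem. □

One round needs a different argument, since no prediction is available.

**Lemma 10** There is a one-round learner with at most $n^{N+3}$ queries, and one with $2^{O(n\log\sigma)}$ queries. Each runs in time polynomial in its bound.

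*Proof.* By (2), $\Pi_0^{(N)}$ is discrete. The first learner therefore probes all contexts $Ce_{u_1}\cdots e_{u_i}$ with $C\in\mathcal C_0$ and $i\le N$.

For the second learner, consider a chain for $\mathcal C_0$. Each block $K$ occurs in it fewer than $m_K$ times. By Lemma 5, we can replace its steps by sample steps $e_{u_1},\dots,e_{u_k}$ with the same patterns, choosing nodes $u_j$ with pairwise distinct values. The terms $t_{u_j}$ are then pairwise distinct. We show that such a sequence of steps has a description of $O(n\log\sigma)$ bits.

Put $\theta=\log n/(2\log(\sigma+3))$, and call a node $u$ *large* if $|t_u|>\theta$. Let the *cost* of a non-root node $u$ be $\min\{|e_u|,\theta\}$, where the length does not count the blank. We bound the total cost of the nodes $u_j$ in three cases.

- There are at most $(\sigma+3)^\theta=\sqrt n$ terms of length at most $\theta$. The nodes that are not large thus cost at most $\theta\sqrt n\le n$.
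- The large nodes form a forest with at most $n/\theta$ leaves. At most $2n/\theta$ of them have a large sibling, and these cost at most $2n$.
- Suppose that $u$ is large and has no large sibling. Then $e_u$ occupies exactly those positions of the sample whose smallest enclosing large node is the parent of $u$. These sets of positions are disjoint for different $u$, so such nodes cost at most $n$.

Describe $e_u$ by writing it out if $|e_u|\le\theta$, and by the index of $u$ otherwise, with one bit to indicate the case. The description is self-delimiting and has $O(\log\sigma)$ bits per unit of cost. The total cost is at most $4n$, as required.

The learner decodes every description within this length bound. It probes $\mathcal C_0$ and the compositions of its members with all the resulting sequences. By Lemma 6, these contexts separate all pairs. □

The last lemma is a version of the consistency check of [BM04]. We include it to count the queries and rounds.

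**Lemma 11** There is an $n$-round learner with $O(n^2)$ queries.

*Proof.* Start with $\mathcal C=\mathcal C_0$, and query $C[t_v]$ for all $C\in\mathcal C$ and $v\in U$. Say that two nodes *conflict* if they lie in different classes, but their terms agree after each child term is replaced by its class.

Given a conflict, choose $C\in\mathcal C$ separating the two values. Change the children of the first node into those of the second, one at a time, and query all the intermediate terms inside $C$. Two consecutive answers differ. This gives a context separating two children that were equivalent. Add it to $\mathcal C$ and query it with every $t_v$. This takes two rounds and $O(n)$ queries, and it can happen at most $|V|-1\le n/2-1$ times.

Suppose that there is no conflict. Let $A$ and $B$ be equivalent nonterminals, and let $e$ be a sample step. By Lemma 5, either $e$ sends both to $\bot$, or there are nodes of values $A$ and $B$ whose steps have the pattern of $e$. In the latter case their parents do not conflict, so $e\cdot A$ and $e\cdot B$ are equivalent. Thus $\Pi^{(1)}=\Pi$, and $\Pi$ is discrete by (2). □

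We now combine these bounds with Section 3. In all three theorems, the lower bounds also hold for randomized learners given a single characteristic example.

**Theorem 1** There is a constant $N_0$ such that, for $N_0\le N\le n$ and $2\le\sigma\le n$,
$$\log Q_1(n,N,\sigma)=\Theta(\min\{N\log n,\ n\log\sigma\}),$$
$$\log Q_r(n,N,\sigma)=\Theta\Big(\log n+\frac Nr\log\frac{2n}N\Big)\qquad(r\ge2).$$
The implied constants are absolute. The upper bounds are attained by deterministic algorithms running in time polynomial in $Q_r(n,N,\sigma)$.

*Proof.* Let $r\ge2$. The lower bound is Lemma 2. For the upper bound, we may assume $r\le n$, since $N\log(2n/N)=O(n)$. Take $r_1=r_2=\lfloor r/2\rfloor$ and $h=\lceil\log N\rceil$. With $\lambda=\log(2n/N)\ge1$, we have
$$\log n\le\lambda+\log N\le2\lambda\log N.$$
Hence $h\log n=O(N\lambda)$ and $F=O(N\lambda)$. Lemmas 8 and 9 give the bound.

Let $r=1$. The upper bound is Lemma 10. If $N<\sqrt n$, Lemma 2 gives the lower bound $\Omega(N\log n)$. Otherwise use tagged locks with $g=1$, $d=2$ and
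$$k=\big\lfloor\varepsilon\min\{N,\ n\log\sigma/\log n\}\big\rfloor .$$
For a small absolute constant $\varepsilon>0$, there are at most $N$ states, and by (1) the example has length at most $n$. Lemma 3 gives $\log Q=\Omega(k\log k)$. Since $\log k=\Omega(\log n)$, this is the required bound. □

**Theorem 2** Fix $\alpha>1$. Let $N\to\infty$, with $n=\lfloor N^\alpha\rfloor$, $2\le\sigma\le n$ and $1\le r=o(N)$. Then
$$\log Q_r(n,N,\sigma)=(1+o(1))\,\frac{\alpha(\alpha-1)}{\alpha r-1}\,N\log N .$$

*Proof.* Write $B=\frac{\alpha(\alpha-1)}{\alpha r-1}N\log N$. Since $r=o(N)$, we have $\log n=o(B)$.

For the lower bound, use tagged locks with
$$k=\lfloor N(1-2/\log N)\rfloor,\qquad g=\lceil\log N\rceil,\qquad d=\lfloor N^{\alpha-1}/\log^3N\rfloor .$$
For large $N$ there are at most $N$ states, and by (1) the example has length $O(n/\log N)$. Lemma 3 gives
$$\log(Q+1)\ge(1-o(1))\frac{N\log N}{1/\alpha+(r-1)/(\alpha-1)}=(1-o(1))B.$$

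For $r=1$, the upper bound follows from the bound $n^{N+3}$ of Lemma 10. For $r\ge2$, run $\mathcal R$ with
$$r_1=1,\qquad r_2=r-1,\qquad h=\left\lceil\frac{(\alpha-1)N}{\alpha r-1}\right\rceil .$$
Then $h\to\infty$ and $h\log n=(1+o(1))B$. Also $N-h\le\alpha(r-1)N/(\alpha r-1)$, so
$$F\le(r-1)B+o(N\log N).$$
Thus $F/r_2\le(1+o(1))B$, and the first claim of Lemma 9 completes the proof. □

**Theorem 3** There is a constant $c>0$ such that $Q_r(n,n,n)\ge c\,n^2\,2^{cn/r}$ for all sufficiently large $n$ and all $r\ge1$. Moreover, $Q_n(n,n,n)=O(n^2)$. Hence, for alphabets of up to $n$ terminals, the optimal number of queries is $\Theta(n^2)$, and the least number of rounds that permits $O(n^2)$ queries is $\Theta(n)$.

*Proof.* A plain lock with $d=6$ has $k+3$ states and $k+9$ letters, and its tour has length $20k+41$. For $\sigma\ge k+9$, its example has length $60k+126$. Apply Lemma 4 with $k=\lfloor n/100\rfloor$. The upper bound is Lemma 11. □

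## 6 Concluding Remarks

We have determined, up to constant factors in the exponent, the cost of learning reduced backwards-deterministic parenthesis grammars from characteristic examples in any given number of rounds. Sakamoto's conclusion that this class is learnable in polynomial time remains true, as follows from [BM04] or Lemma 11. His one-round method cannot be repaired: over two terminals, one round costs $2^{\Theta(n)}$ queries.

Three questions remain open. First, when $r$ lies between $n/\log n$ and $n$, our bounds determine the number of queries only up to polynomial factors. We do not know whether the lower bound of Theorem 3 is tight throughout this range, or whether it holds for a fixed alphabet. Second, the deterministic learner of Theorem 2 uses a hitting set obtained by counting. The explicit set gives an efficient algorithm, but it does not preserve the leading constant. Third, our lower bounds concern worst-case characteristic examples. It would be useful to find a natural rule for selecting examples under which a few rounds always suffice.
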